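# The Price of Causality for Mean Delay in Trees of Energy Harvesting Sensor Nodes

Claude

*Autonomous unpublished manuscript*

### Abstract

We study $N$ energy harvesting sensor nodes which forward data along a fixed tree of non-interfering Gaussian links. We ask what SNR gain a causal policy needs to match the end-to-end mean delay of the best schedule that knows all future data and energy arrivals. For every tree with unfaded links we determine this gain up to polylogarithmic factors, in the worst case over inputs and battery sizes. It is $\Gamma=\max_j j c_j^2$, where $c_j$ is the number of nodes of height $j$. This is of order $N$ for a line, $N^{3/2}$ for a comb on a square grid and $N^2$ for a balanced binary tree. The lower bound holds for centralized policies with known statistics and infinite batteries. The upper bound is attained, on every input sequence, by a distributed policy which uses no statistics. It passes one counter along each link and starts with full batteries that are larger by a logarithmic factor. Under arbitrary bounded fading, the additive rate advantage needed on each link is $\ln\Gamma+O(\ln\ln\Gamma)$ nats per slot.

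## I. INTRODUCTION

A sensor node which harvests its energy must decide how much to spend on the data it holds and how much to keep. In a network the decision is harder. Energy spent on sending data quickly is wasted if the data then waits at a relay, and whether it will wait depends on future events at other nodes. We want to know how costly this uncertainty is, and how the cost depends on the shape of the network.

Sharma, Mukherji, Joseph and Gupta [1] studied one node with a data queue and an energy buffer. They showed that when the rate is linear in the energy, a greedy rule minimizes both the discounted and the average queue length. This rule needs no statistics. For concave rates, such as Shannon's, they obtained optimal policies numerically from the input statistics. They named networks as the next problem, and multiple access is treated in [2].

We briefly survey later work. For one link, delay is minimized offline in [3] and approximately online in [4]. The optimal policy need not be monotone [5]. Universal guarantees are known for the throughput of one link [6] and the utility of a network [7]. Distributed delay control for relay networks is studied in [8].

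The closest results are worst case ones. Vaze [9] and Vaze and Pillai [10] minimize the time to deliver a single batch of data, and [10] obtains competitive ratio $2+\delta$ on acyclic networks. Network speed scaling [11], [12] allows continuing arrivals, but adds energy to the cost instead of constraining it. Under an energy constraint no constant competitive ratio for flow time is possible, even on one machine [13]. We know of no result which compares causal and clairvoyant mean delay in a multihop harvesting network with continuing arrivals.

In this paper we make this comparison for every tree. Following the resource augmentation approach [14], we give the causal network an SNR gain $K$. We require its mean delay to be no larger than the clairvoyant optimum, and call the least sufficient gain $K^*$. For unfaded links and $N\ge3$ we prove

$$\frac{\Gamma}{e\ln^2\Gamma}\ \le\ K^*\ \le\ 1400\,\Gamma\left(1+\tfrac12\ln\Gamma\right)^2 .$$

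Thus the depth of a network costs linearly and its width quadratically. The lower bound is a worst case over input laws, and needs the clairvoyant battery size $B$ to be large. The upper bound holds on every sample path and over every horizon, with initially full batteries of size $4B\ln(KB)$. Hence central control, knowledge of the statistics and unlimited storage together improve on our distributed policy by at most a polylogarithmic factor in the worst case gain.

The proofs use three known ideas: an energy price which is exponential in the battery level [15], weights fitted in hindsight to the run of an algorithm [16], and the critical path representation of queues in series [17].

The paper is organized as follows. Section II gives the model. Section III proves the lower bound. Section IV presents the policy and bounds its backlog and delay. Section V considers equal batteries and fading. Section VI evaluates some trees, and Section VII concludes. The appendix proves a lemma on the energy price.

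## II. MODEL AND NOTATION

The nodes form a tree with root $o$. Each node sends to its parent, and the root sends to the central node. Links do not interfere, and a node can send and receive in the same slot. Data is a fluid measured in nats, and only its transmission consumes energy.

In slot $k\ge1$ node $n$ generates $X^n_k\ge0$ nats and harvests energy $Y^n_k\ge0$. It spends energy $0\le T^n_k\le E^n_k$ and sends $0\le S^n_k\le\min\{q^n_k,g(T^n_k)\}$ nats. With $C(n)$ its set of children and $\bar e$ its battery size,

$$q^n_{k+1}=q^n_k-S^n_k+X^n_k+\sum_{c\in C(n)}S^c_k,\qquad E^n_{k+1}=\min\{\bar e,\,E^n_k-T^n_k+Y^n_k\}. \tag{1}$$

Queues start empty. Let $Q_k=\sum_n q^n_k$. The *average cost* is $\limsup_k k^{-1}E[\sum_{i\le k}Q_i]$. By Little's law it is proportional to the end-to-end mean delay.

We compare two networks with the same inputs.

- The *reference* network has $g(T)=\ln(1+T)$ and batteries of size $B\ge1$. It may follow any feasible schedule, chosen with full knowledge of the future. Its variables carry a star.
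- The *causal* network has $g(T)=\ln(1+KT)$ with $K\ge1$. Its decisions in slot $k$ may be randomized, but depend only on the inputs of earlier slots.

The *price of causality* $K^*$ is the infimum of the gains $K$ with the following property. For every $B$ and every input law, some causal policy with infinite batteries and finite initial charge has average cost at most that of every reference schedule.

**Shape of the tree.** A leaf has height 1, and the height of any other node is one more than the largest height of its children. Let $c_j$ be the number of nodes of height $j$. Join each non-leaf to one child of largest height. This partitions the tree into $c_1$ *chains*, with $l_1\ge l_2\ge\cdots$ nodes, and $c_j=\#\{i:l_i\ge j\}$. Define

$$\Gamma=\max_j j c_j^2,\qquad \Phi=\sum_i\sqrt{l_i}.$$

Since $c_{l_i}\ge i$, we have $\sqrt{l_i}\le\sqrt\Gamma/i$. Also $c_1^2\le\Gamma$ and $\Phi\ge c_j\sqrt j$. Hence

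$$\Gamma\le\Phi^2\le\Gamma\left(1+\tfrac12\ln\Gamma\right)^2. \tag{2}$$

If $N\ge3$ then $\Gamma\ge3$.

**Labels.** Give slot $k$ of a node at depth $d$ the *label* $t=k+d$, the root having depth 0. Data sent by a child at label $t$ can then be sent on by its parent at label $t$. From now on subscripts are labels, and a *slot* is a pair $v=(n,t)$. Slots before the start have empty queues and no activity.

Let $z^n_t=\sum_{s\le t}(S^{*n}_s-S^n_s)$ be the lag of the causal network on the link out of $n$. Let $r=q-S$ be the data left at a node after it transmits. From (1),

$$z^n_t=z^n_{t-1}+S^{*n}_t-S^n_t,\qquad z^n_t=\sum_{c\in C(n)}z^c_t+r^n_t-r^{*n}_t. \tag{3}$$

Moreover $z^o_t=Q_{t+1}-Q^*_{t+1}$. So we have to study the sign of $\sum_t z^o_t$.

**Cuts.** Given a set of *marked* slots, define the *cut* of $(n,t)$ by

$$\Pi(n,t)=\begin{cases}\{(n,t)\}\cup\Pi(n,t-1),&(n,t)\text{ marked},\\ \bigcup_{c\in C(n)}\Pi(c,t),&\text{otherwise.}\end{cases} \tag{4}$$

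A cut meets each node in a run of consecutive slots, possibly empty. The two cases of (4) correspond to the two identities in (3).

## III. A NECESSARY CONDITION

We first show that the traffic can be chosen to produce any desired cuts. We then choose cuts which are hard to predict.

A *pattern* is a random set of marked slots with labels in $\{1,\dots,G-1\}$, for some fixed $G$. Let $m_v$ be the number of $t$ with $v\in\Pi(o,t)$. It measures the value, in hindsight, of a nat sent in slot $v$. Let $\bar m_v$ be the conditional mean of $m_v$ given the marks of all slots which occur no later than $v$ in real time. We take $m\ln(m/\bar m)=0$ when $m=0$. By Jensen's inequality, $E[m_v\ln(m_v/\bar m_v)]\ge0$ for each $v$.

We say that the gain $K$ *fails* if the following holds for all large $B$. There are inputs made of iid frames of fixed length, and a reference schedule, whose average cost is strictly smaller than that of every causal policy. This includes centralized policies which know the input law and have infinite batteries.

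**Lemma 1** The gain $K$ fails if, for some pattern,

$$\rho:=E\sum_v m_v\ln\frac{m_v}{\bar m_v}-(\ln K)\,E\sum_v m_v>0 .$$

**Proof:** Let $D$ be the largest depth. A frame has $G+D+1$ real slots, in which the root has the labels $-D,\dots,G$. Each frame uses an independent copy of the pattern. Fix $0<\epsilon\le1$ with $\epsilon N(G+1)<\rho$. Constants $R_n\ge\ln(1/\epsilon)$ will be chosen below.

Just before each of its marked slots, node $n$ generates $R_n+\ln(G+1)$ nats. It generates nothing else. In a marked slot $v$ the reference uses

$$1+T^*_v=e^{R_n}(m_v+\epsilon),\qquad S_v^*=R_n+\ln(m_v+\epsilon).$$

This much data is available because $m_v\le G$. In an unmarked slot the reference empties the queue. Label $G$ is never marked, so the reference network is empty at the end of each frame.

The amount sent by $n$ in an unmarked slot is at most $G\ln((G+1)/\epsilon)$ plus the data generated by its descendants in one frame. This bound does not involve $R_n$. Working from the leaves to the root, we can thus choose $R_n$ so large that all unmarked slots of a frame cost node $n$ at most $\epsilon e^{R_n}$. Each node harvests only in the last slot of the frame, and it then harvests what the reference spent there during the frame. Starting from full batteries, this schedule is feasible for all large $B$.

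Now take any causal policy. Unmarked slots have $r^*=0$, so (3) and (4) give $z^o_t\ge\sum_{v\in\Pi(o,t)}(S^*_v-S_v)$. For marked $v$ put $y_v=e^{-R_n}(1+T_v)$, and put $y_v=0$ otherwise. We have

$$S_v\le\ln K+\ln(1+T_v). \tag{5}$$

Hence, over one frame,

$$\sum_t z^o_t\ \ge\ \sum_{v:\,m_v>0} m_v\left(\ln\frac{m_v}{y_v}-\ln K\right).$$

The value $y_v$ is determined by earlier frames, private randomization and the marks that have occurred so far. So $E[m_vy_v/\bar m_v;\ \bar m_v>0]\le E[y_v]$. Using $\ln y\le\ln\bar m-1+y/\bar m$, we get

$$E\sum_t z^o_t\ \ge\ \rho+E\sum_v m_v-E\sum_v y_v .$$

In the first $f$ frames a node can spend at most its initial charge plus what the reference spent. Over these frames, therefore, $\sum_v y_v\le\sum_v m_v+f\epsilon N(G+1)+O(1)$. Thus $E\sum_t z^o_t\ge f(\rho-\epsilon N(G+1))-O(1)$. Since $Q^*$ is bounded, an incomplete frame lowers the sum by at most a constant, and the result follows. ∎

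**Theorem 1** Let $N\ge3$. Every gain $K$ with

$$1\le K\le\max\left\{\frac{l_1}{e},\ \frac{\Gamma}{e\ln^2\Gamma}\right\}$$

fails.

**Proof:** The longest chain has one node at each of the depths $0,\dots,l_1-1$. Choose $I$ uniformly among these depths, and mark label 1 at the nodes of this chain with depth at least $I$. Then $m_v=1$ for the marked slot at depth $I$, and $m_v=0$ for all others.

Label 1 occurs earlier at deeper nodes. So a marked node at depth $i$ knows only that $I\le i$, and it has $\bar m_v=1/(i+1)$. Thus

$$\rho=\frac{\ln l_1!}{l_1}-\ln K>\ln\frac{l_1}{e}-\ln K,$$

and every $K\le l_1/e$ fails.

Next write $\Gamma=jc^2$ with $c=c_j$, and put $\chi=\ln\Gamma>1$. If $c<\chi$ then $l_1\ge j>\Gamma/\chi^2$, and we are done. So let $c\ge\chi$. For $i=1,\dots,j$ choose a set $A_i$ of $c$ nodes of height $i$. These sets are disjoint, and no node of $A_i$ is an ancestor of another. They exclude the root because $c\ge2$.

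For a large integer $L$ put $J=\lceil cL/\chi\rceil$ and $\phi=\chi^2/c^2$. Mark the labels $1,\dots,L$ at every node. With probability $1-\phi$ mark nothing more. With probability $\phi$ choose $I$ uniformly in $\{1,\dots,j\}$, mark label $L+1$ at the nodes of $A_I$, and mark the labels $L+2,\dots,L+J$ at the root.

For $1\le t\le L$ the cut $\Pi(o,t)$ consists of $t$ slots of the root. If $I$ was chosen, then for $1\le s\le J$ the cut $\Pi(o,L+s)$ consists of $A_I\times\{1,\dots,L+1\}$ and $s-1$ slots of the root. All other cuts of the root are empty. Hence, as $L\to\infty$,

$$E\sum_v m_v=\frac{L(L+1)}2+\phi\left(Jc(L+1)+\frac{J(J-1)}2\right)=(\chi+1+o(1))L^2 .$$

Consider $v=(n,t)$ with $n\in A_i$ and $1\le t\le L-N$. When this slot occurs, no node has reached label $L+1$. So $m_v$ equals $J$ with conditional probability $\phi/j$ and is 0 otherwise. Dropping the other terms, which are nonnegative, gives

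$$E\sum_v m_v\ln\frac{m_v}{\bar m_v}\ \ge\ c(L-N)\,\phi J\ln\frac j\phi=\left(\chi\ln\frac{\Gamma}{\chi^2}+o(1)\right)L^2 .$$

Finally $\frac{\chi}{\chi+1}\ln(\Gamma/\chi^2)>\ln(\Gamma/\chi^2)-1$. So $\rho>0$ for large $L$ whenever $K\le\Gamma/(e\chi^2)$. ∎

The proof explains the form of $\Gamma$. The factor $j$ arises because any one of $j$ layers may turn out to be the bottleneck. The factor $c^2$ arises because the lags of $c$ branches add up at the root, which then needs a time roughly proportional to $c$ to remove them.

## IV. A NEARLY OPTIMAL POLICY

We now give a policy which meets Theorem 1 up to logarithmic factors. A node needs to know only $K$ and $B$. Put

$$\beta=3,\qquad \gamma=\frac\beta7,\qquad \kappa=\frac{K}{2e^{\beta}},\qquad \tau=\lceil2B\kappa\rceil,\qquad U_0=\frac{1-e^{-\beta}}{\kappa}.$$

Throughout this section $K\ge1400\,\Phi^2$, and the batteries have size $\bar e=4B\ln(KB)$ and start full. These choices imply

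$$\gamma\le1,\qquad \kappa\ge e\,\Phi^2/\gamma^3,\qquad \bar e\ge4B\ln(5\kappa B). \tag{6}$$

**Accounts.** A node keeps a main account $H$ and a reserve $F$, both starting at $\bar e$. In each slot it withdraws $W$ from the first and $U$ from the second, and spends $T=(W+U)/2$. It then credits the whole harvest to each account, up to the limit $\bar e$. By induction its battery always holds at least $(H+F)/2$.

**Counter.** A node also keeps a counter, initially 1, which evolves as

$$a^n_{t+1}=\begin{cases}\min\{a^n_t+1,\tau\},&r^n_t>0,\\ \max_{c\in C(n)}a^c_{t+1},&r^n_t=0.\end{cases} \tag{7}$$

The maximum is 1 at a leaf. A child computes $a^c_{t+1}$ one real slot before its parent needs it. This is the only signalling, and we neglect its cost.

**Transmission.** Define the price and the planned withdrawal by

$$\nu=\kappa\tau\,e^{(B-H)/(2B)},\qquad P=\min\left\{B,\ \left(\frac a\nu-\frac1\kappa\right)^+\right\}.$$

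Emptying the queue needs a total withdrawal $x=2(e^q-1)/K$. The node takes

$$U=\min\{x,U_0,F\},\qquad W=\begin{cases}\min\{x-U,P\},&U=U_0,\\0,&U<U_0,\end{cases} \tag{8}$$

and sends $S=g(T)$. This is feasible, since $P\le B$ and $P=0$ when $H\le B$. So a node transmits harder when it has more energy, and when it or its descendants have been behind for longer.

There are three kinds of slots:

- A slot is *empty* if $r=0$.
- It is *busy* if $r>0$ and $U=U_0$. Then $W=P$.
- It is *starved* if $r>0$ and $U<U_0$. Then $U=F$.

When $U=U_0$ we have $S=\beta+\ln(1+\kappa W)$. Hence, in every slot which is busy or has $W>0$,

$$S^*-S\le\ln\left(1+\frac{T^*}{1+\kappa W}\right)-\beta. \tag{9}$$

Fix arbitrary inputs and any reference schedule. The next lemma says that the reference cannot outspend the main account at suitable prices. It is proved in the Appendix.

**Lemma 2** For each node there are numbers $p_t\ge0$ with the following properties.

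(a) $p_tW_t\le a_t$.

(b) The sum of $p_t(T^*_t-W_t)$ over any run of consecutive slots is at most $\tau^2$. It is at most 0 if the run begins with the node's first slot.

(c) In a busy slot, $S^*_t-S_t\le\ln\left(1+\dfrac{e\,p_tT^*_t}{\kappa a_t}\right)-\beta$.

The shape of the tree enters through weights which are used only in the analysis. Give each node of chain $i$ the weight $\omega_{(i)}=1/(\Phi\sqrt{l_i})$. We write $\omega_n$ for the weight of node $n$, and $\omega_v$ for that of the node of slot $v$. Then

$$\sum_n\omega_n=1,\qquad \sum_i\frac1{\omega_{(i)}}=\Phi^2 .$$

For $\xi,\zeta\ge0$ we have $\ln(1+\xi\zeta)\le\ln(1+\xi)+\ln(1+\zeta)\le\xi+\sqrt\zeta$. So Lemma 2(c) and (6) give, for every busy slot $v$ and every $m>0$,

$$S^*_v-S_v\ \le\ \gamma\left(\frac{\omega_vp_vT^*_v}{m}+\frac1\Phi\sqrt{\frac{m}{\omega_va_v}}-7\right). \tag{10}$$

Now mark the busy slots. Form cuts by (4), but stop at a starved slot $v$ by setting $\Pi(v)=\{v\}$. By (3),

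$$z^n_t\ \le\sum_{\text{busy }v\in\Pi(n,t)}(S^*_v-S_v)\ +\sum_{\text{starved }v\in\Pi(n,t)}z_v . \tag{11}$$

Let $\Lambda(n,t)$ be the number of busy slots in $\Pi(n,t)$ plus $\tau$ times the number of starved ones. Write $\Lambda_t=\Lambda(o,t)$. Note that $\Lambda_t=0$ exactly when all nodes are empty at label $t$.

**Lemma 3**

(a) For all $n$ and $t$, $a^n_{t+1}\le1+\min\{\Lambda_t,\tau\}$.

(b) Every busy $v\in\Pi(n,t)$ has $a_v\le\Lambda(n,t)$.

(c) If a cut has $b$ busy slots, the sum of $(\omega_va_v)^{-1/2}$ over those with $a_v<\tau$ is at most $2\Phi\sqrt b$.

**Proof:** The recursion for cuts has the same cases as (7). Induction along it gives

$$a^n_{t+1}\le1+\Lambda(n,t),\qquad \min\{a_v+1,\tau\}\le a^n_{t+1}\ \text{ for busy }v\in\Pi(n,t). \tag{12}$$

For (a), it is then enough to show that a child's counter never exceeds its parent's. Suppose this holds at label $t$. Working up from the leaves, (7) gives $a^n_{t+1}\le a^n_t+1$ for all $n$. If $r^n_t>0$, a child $c$ therefore has $a^c_{t+1}\le\min\{a^n_t+1,\tau\}=a^n_{t+1}$. If $r^n_t=0$, the inequality is immediate from (7).

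For (b), let $v=(n',t')$. By (12), $a_v\le1+\Lambda(n',t'-1)\le\Lambda(n,t)$.

For (c), take two busy slots of the cut which lie on the same chain. We can name them $v$ and $v'=(n',t')$ so that $v\in\Pi(n',t'-1)$. By (12), $\min\{a_v+1,\tau\}\le a_{v'}$. So the counter values below $\tau$ are distinct on each chain. If chain $i$ carries $b_i$ busy slots of the cut, the sum is at most $\sum_i2\sqrt{b_i/\omega_{(i)}}$. By the Cauchy–Schwarz inequality this is at most $2\Phi\sqrt b$. ∎

We next show that the causal network never lags by much, and that it is well ahead when the cut is large.

**Lemma 4** For all $n$ and $t$, $z^n_t\le\gamma\,(2\tau-4\Lambda(n,t))$.

**Proof:** Let $\Pi(n,t)$ have $b$ busy slots. At each node they are consecutive, so Lemma 2(a) and (b) give $\sum_v\omega_vp_vT^*_v\le\tau^2+\tau b$. Apply (10) with $m=\tau$. For slots with $a_v<\tau$ use Lemma 3(c), and for the others use $1/\omega_v\le\Phi^2$. The first sum in (11) is then at most

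$$\gamma\left(\tau+b+2\sqrt{\tau b}+b-7b\right)\le\gamma(2\tau-4b).$$

It remains to show that a starved slot $v=(n',t')$ with $t'\le t$ has $z_v\le-4\gamma\tau$. We use induction on $t$. Let $s\le t'$ be the last label at which the reserve of $n'$ was full at the start of the slot. Let $\hat Y$ be its harvest at labels $s,\dots,t'-1$. No credit to the reserve was lost in this period, and the reserve is used up at $t'$. So $\sum_{i=s}^{t'}U_i=\bar e+\hat Y$.

By concavity, $S\ge\ln(1+KU/2)\ge\beta U/U_0\ge3\kappa U$ in every slot. On the other hand $\sum_{i=s}^{t'}S^*_i\le\sum_{i=s}^{t'}T^*_i\le B+\hat Y$. By the induction hypothesis at label $s-1$,

$$z_v\le2\gamma\tau+B-3\kappa\bar e\le-4\gamma\tau .$$

The last step uses $\bar e\ge4B$, $\tau\le3B\kappa$ and $6\gamma\le3$. ∎

**Theorem 2** Let $K\ge1400\,\Phi^2$, and let the batteries have size $4B\ln(KB)$ and start full. Under the policy (7), (8), for all input sequences, every reference schedule and every $k$,

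$$\sum_{i=1}^kQ_i\le\sum_{i=1}^kQ^*_i\qquad\text{and}\qquad Q_k\le Q^*_k+KB .$$

**Proof:** The second inequality follows from Lemma 4, since $2\gamma\tau\le KB$. For the first, fix a horizon $\bar t$ and consider only labels $1\le t\le\bar t$. We show that

$$\sum_t z^o_t\ \le\ \gamma\sum_v\omega_vp_v(T^*_v-W_v). \tag{13}$$

The right side is at most 0 by Lemma 2(b), and this proves the theorem.

Call $t$ *quiet* if $\Lambda_{t-1}=\Lambda_t=0$. At a quiet label all nodes are empty at $t-1$ and at $t$. So $a^n_t=1$, and (3) gives $z^n_{t-1}\le0$ and $z^o_t\le z^n_t\le0$ for every $n$. Put $\theta_n=\omega_np^n_tW^n_t$. By Lemma 2(a), $\sum_n\theta_n\le1$. If $W^n_t>0$, then (9) gives $z^n_t\le T^{*n}_t/(\kappa W^n_t)-\beta$. Since $1/\kappa\le\gamma\le\beta$,

$$z^o_t\le\sum_n\theta_nz^n_t\le\gamma\sum_n\omega_np^n_t(T^{*n}_t-W^n_t). \tag{14}$$

Let $\mathcal V$ be the set of slots whose labels are not quiet. It contains all busy slots. Call $t$ *short* if $0<\Lambda_t<\tau$ and *long* if $\Lambda_t\ge\tau$. Let $M=\sum_{t\text{ short}}\Lambda_t$, and let $M'$ be the number of long labels.

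We first bound the priced spending on $\mathcal V$. By Lemmas 2(a) and 3(a), label $t$ contributes at most $1+\min\{\Lambda_{t-1},\tau\}$. The labels which are not quiet number at most twice those with $\Lambda_t>0$. Hence

$$\sum_{v\in\mathcal V}\omega_vp_vW_v\le\sum_{t:\,\Lambda_t>0}\left(2+\min\{\Lambda_t,\tau\}\right)\le3M+2\tau M'. \tag{15}$$

Next consider the short labels. Their cuts contain only busy slots, and these have $a_v<\tau$ by Lemma 3(b). Let $m_v$ be the number of short $t$ with $v\in\Pi(o,t)$, so that $\sum_vm_v=M$.

In (4) the label decreases only on passing a marked slot. So $(n,s)\in\Pi(o,t)$ implies $\Lambda_t\ge t-s+1$. In particular, the $i$th smallest of the labels counted by $m_v$ has $\Lambda_t\ge i$. Therefore

$$m_v^{3/2}\le\frac32\sum_{i=1}^{m_v}\sqrt i\le\frac32\sum_{t\text{ short}:\ v\in\Pi(o,t)}\sqrt{\Lambda_t}.$$

Interchanging sums and using Lemma 3(c),

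$$\sum_v\frac{m_v^{3/2}}{\sqrt{\omega_va_v}}\le\frac32\sum_{t\text{ short}}\sqrt{\Lambda_t}\cdot2\Phi\sqrt{\Lambda_t}=3\Phi M .$$

Now (11), and (10) with $m=m_v$, give

$$\sum_{t\text{ short}}z^o_t\le\sum_vm_v(S^*_v-S_v)\le\gamma\sum_{v\in\mathcal V}\omega_vp_vT^*_v-4\gamma M .$$

A long label has $z^o_t\le-2\gamma\tau$ by Lemma 4. A label with $\Lambda_t=0$ has $z^o_t\le0$ by (11). With (15), these bounds give

$$\sum_{t\text{ not quiet}}z^o_t\le\gamma\sum_{v\in\mathcal V}\omega_vp_v(T^*_v-W_v).$$

Adding (14) over the quiet labels proves (13). ∎

For $0<\alpha<1$ we have $\sum_k\alpha^kQ_k=(1-\alpha)\sum_k\alpha^k\sum_{i\le k}Q_i$. So the same policy is at least as good as the reference for every discounted cost and for the average cost, under any input law. These are the criteria for which the greedy rule is shown in [1] to be optimal on one linear link. The causal network is also stable whenever the reference is.

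Theorems 1 and 2, together with (2), give our main result.

**Corollary 1** For every tree with $N\ge3$ nodes,

$$\max\left\{\frac{l_1}{e},\ \frac{\Gamma}{e\ln^2\Gamma}\right\}\le K^*\le1400\,\Phi^2\le1400\,\Gamma\left(1+\tfrac12\ln\Gamma\right)^2 .$$

## V. GENERALIZATIONS

The larger batteries can be exchanged for gain. A node with a full battery of size $B$ can simulate the policy and spend the fraction $B/\bar e$ of what it prescribes. With gain $4K\ln(KB)$ it then sends the same data. So the conclusions of Theorem 2 hold with equal batteries at this gain.

We next allow fading. Let each link have an arbitrary sequence of channel gains $h^n_t\in[0,1]$, known to its transmitter at the start of the slot. The reference has rate $\ln(1+hT)$ and knows all channel gains in advance. Here we measure the advantage additively, by giving the causal network the rate $\Delta+\ln(1+hT)$. The extra $\Delta$ nats per slot need no energy.

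**Theorem 3**

(a) Let $\Delta\ge2\ln\Phi+7$ and $\kappa=e^{\Delta-3}$. Let the batteries have size $4B\ln(5\kappa B)$ and start full. Then a distributed policy satisfies $\sum_{i\le k}Q_i\le\sum_{i\le k}Q^*_i$ for all data, energy and fading sequences, every reference schedule and every $k$.

(b) If $N\ge3$ and $0\le\Delta\le\ln\Gamma-2\ln\ln\Gamma-1$, the advantage $\Delta$ fails in the sense of Section III, even with $h\equiv1$.

**Proof:** For (a), keep $\beta$, $\gamma$, $\tau$, $P$ and the counter as in Section IV. Then (6) holds. Drop the reserve and let the battery itself be the main account. The node sends $S=\min\{q,\beta+\ln(1+\kappa hW)\}$. Here $W$ is the least value in $[0,P]$ which empties the queue, or $P$ if there is none. This rate is available because $\Delta=\beta+\ln\kappa$.

Call every slot with $r>0$ busy. Since $h\le1$,

$$\frac{1+hT^*}{1+\kappa hW}\le1+\frac{T^*}{1+\kappa W},$$

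so (9) still holds. No slot is starved, and the part of Lemma 4 on starved slots is not needed. The other proofs apply unchanged.

For (b), Lemma 1 uses the rate of the causal network only through (5), which holds with $\ln K=\Delta$. So Theorem 1 applies. ∎

By (2), the least sufficient advantage is $\ln\Gamma+O(\ln\ln\Gamma)$, uniformly over trees as $\Gamma\to\infty$. To this accuracy, arbitrary fading costs nothing more.

## VI. EXAMPLES

The table evaluates Corollary 1 for four families of trees. In the comb, the nodes form an $s\times s$ grid, each column feeds the bottom row, and that row feeds a corner.

| Tree | $\Gamma$ | Lower bound on $K^*$ | Upper bound on $K^*$ |
|---|---|---|---|
| Line | $N$ | $N/e$ | $1400N$ |
| Comb, $N=s^2$ | $(s-1)s^2$ | $\Omega(N^{3/2}/\ln^2N)$ | $O(N^{3/2})$ |
| Complete binary tree | $(N+1)^2/4$ | $\Omega(N^2/\ln^2N)$ | $O(N^2)$ |
| One relay with $N-1$ leaves | $(N-1)^2$ | $\Omega(N^2/\ln^2N)$ | $O(N^2)$ |

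For the line the bounds agree up to a constant. Every tree has $N\le\Phi^2\le N^2$, so the first and last rows are the extreme cases up to logarithmic factors. The two hop cluster is thus much more sensitive to lack of foresight than the line with $N$ hops.

## VII. CONCLUSIONS

We have found, up to polylogarithmic factors, the worst case SNR gain which lets a causal network match the clairvoyant mean delay on any fixed tree of non-interfering Gaussian links. It is governed by the number $\max_jjc_j^2$. A distributed policy with one counter per link and logarithmically larger batteries attains it without statistics.

We have not optimized the constant 1400, and for general trees a factor $O(\ln^4\Gamma)$ separates the two bounds. Theorem 1 uses very large batteries. It shows that the causal delay is strictly larger, not that it is larger by a big factor. The best delay ratio at smaller gains is left open, as are adaptive routing and interfering links.

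## APPENDIX

**Proof of Lemma 2:** Fix a node. Let $d_t=\bar e-H_t$ and $d^*_t=B-E^*_t$. Put $u_t=d_t-d^*_t$ and $u'_t=u_t+W_t-T^*_t$. We have

$$d_{t+1}=(d_t+W_t-Y_t)^+,\qquad d^*_{t+1}=(d^*_t+T^*_t-Y_t)^+ .$$

Hence $u_{t+1}\le(u'_t)^+$, whatever the harvest is. Both $W_t$ and $d^*_t+T^*_t$ lie in $[0,B]$, so $|u'_t-d_t|\le B$.

Define the convex nondecreasing function

$$V(u)=\int_0^{u^+}\kappa\tau\,e^{(y-\bar e)/(2B)}\,dy,$$

and let $p_t$ be its left derivative at $u'_t$. If $u'_t>0$, the bound on $|u'_t-d_t|$ gives $\nu_t/e\le p_t\le\nu_t$. If $u'_t\le0$, then $p_t=0$ and $H_t\ge\bar e-B$. In that case (6) and $\tau\le3B\kappa$ give

$$\nu_t\le\frac{e\kappa\tau}{(5\kappa B)^2}\le\frac1{2B},$$

and so $P_t=B$.

Part (a) follows from $p_tW_t\le\nu_tP_t\le a_t$.

For (b), monotonicity and convexity give

$$V(u_{t+1})\le V(u'_t)\le V(u_t)+p_t(W_t-T^*_t).$$

We sum this over the run and use $0\le V(u_t)\le V(\bar e)\le2B\kappa\tau\le\tau^2$. In the first slot $d_t=0$, so $V(u_t)=0$ there.

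For (c), a busy slot has $W_t=P_t$. If $P_t=B$ then $\kappa W_t\ge T^*_t$, and so $S^*_t-S_t\le-\beta$. If $P_t<B$ then $p_t\ge\nu_t/e$ and $1+\kappa P_t\ge\kappa a_t/\nu_t$. The claim then follows from (9). ∎
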